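# Time-optimal Steering of a Car-like Robot with Many Trailers is NP-hard without Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical descriptions of geodesics for wheeled vehicles are sought because they promise fast and accurate steering, without the cost that general numerical methods incur in high dimension. We establish a limit to that program for a car-like robot with $n$ trailers. The plane has no obstacles, all trailers have unit length, and the linear and angular velocities of the robot lie in $[-1,1]$. When $n$ is part of the input, deciding whether a goal configuration can be reached within a given time is NP-hard. Under the Exponential Time Hypothesis, no algorithm decides it in time $2^{o(n)}$ times a polynomial in the input length. Both bounds also apply to computing the minimum time to polynomially many digits. Unconditionally, for infinitely many $n$, some pairs of configurations are joined by exponentially many mutually separated, locally optimal trajectories of nearly minimum duration. The source of hardness is singular motion, in which the robot turns at the maximum rate while its linear velocity is free.

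## 1 Introduction

A motion planner for a wheeled vehicle repeatedly needs the fastest motion between two configurations in the empty plane. For a car alone, a short list of formulas gives that motion to any precision. Chitsaz [3], continuing the work of Chyba and Sekhavat [4], took up the corresponding open problem for a robot with trailers and integrated the extremals for one trailer. His motivation was to avoid two costs of numerical optimal control: grids whose size is exponential in the dimension, and a general nonlinear optimization for each query.

In this paper, we show that under standard complexity assumptions no description of the geodesics removes these costs as the number $n$ of trailers grows. Computing the minimum time is NP-hard, and the Exponential Time Hypothesis (ETH) rules out a subexponential dependence on $n$. Without any such assumption, we show that a single query can have exponentially many separated local optima. The hardness results concern precision of polynomially many digits, and our instances have one hitch near a right angle. We claim no hardness for fixed $n$ or for approximation within a fixed factor.

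Our starting point is the simplest case in Chitsaz's classification, the $\phi_v$-singular primitive. Along it the angular velocity is $\pm1$ and the Pontryagin Maximum Principle leaves the linear velocity arbitrary. In a local model of the train, we choose endpoints that force such a motion to go out and back once, with prescribed total pauses at prescribed places. The only remaining freedom is how each pause is divided between the two legs. The last few trailers record these divisions, and bringing them to their goal amounts to solving an instance of PARTITION.

### 1.1 Related Work.

Dubins [5] found the shortest paths of a forward-moving car, and Reeds and Shepp [14] those of a car that can reverse. Sussmann and Tang [16] recovered these results by geometric optimal control, using the convex control set that we adopt. Laumond [10] proved the Lie algebra rank condition for a robot with any number of trailers. Feasible trajectories can be constructed from normal forms [17] or from flatness; see [6] for a recent method for long trains. Jean [8] estimated the complexity of parking with trailers in terms of the clearance from obstacles, which measures the maneuver itself and not the computation needed to find it.

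The closest computational lower bounds encode the instance in obstacles. Canny and Reif [2] proved NP-hardness of shortest paths among polyhedra, and Reif and Wang [15] proved it for paths of bounded curvature among polygons. Like ours, those results require high precision. We know of no earlier hardness result for the trailer system without obstacles, where the instance must be encoded in the two endpoints.

We use several known ideas. Pasillas-Lépine and Respondek gave an exact conversion of the trailer system to the nilpotent Kumpera–Ruiz normal form [12] and described its rigid motions [13]. Section 3 carries out their conversion at a point of one such motion and adds the bounds in $n$ that a reduction needs. Barilari, Boscain, Le Donne, and Sigalotti [1] studied time optimality in low-dimensional nilpotent models with a square control set, including the optimality of arcs on which one control stays saturated. Locating the support of a measure with a squared polynomial, as we do in Section 4, is a classical device from the moment problem.

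## 2 Problem Specification

A configuration is $q=(x,y,\theta_0,\dots,\theta_n)\in\mathbb R^2\times(S^1)^{n+1}$. Here $(x,y,\theta_0)$ is the pose of the robot and $\theta_i$ is the orientation of trailer $i$. Each trailer has unit length and is hitched at the center of the preceding axle. Put $\beta_i=\theta_{i-1}-\theta_i$ and $\gamma_i=\prod_{l=1}^i\cos\beta_l$, with $\gamma_0=1$. The system is

$$
\dot x=v\cos\theta_0,\quad \dot y=v\sin\theta_0,\quad \dot\theta_0=\omega,\quad \dot\theta_i=v\gamma_{i-1}\sin\beta_i\quad(1\le i\le n), \tag{2.1}
$$

with measurable controls $(v,\omega)\in[-1,1]^2$. For $n=1$ this is the system of [3]. As there, the model has no hitch limits or self-collision constraints.

Let $d(q_i,q_g)$ be the minimum time from $q_i$ to $q_g$. By reparametrization, it is also the minimum of the *length* $\int\max(|v|,|\omega|)\,dt$ over unrestricted controls. In particular, $d$ is a metric.

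**Definition 2.1.** An instance of TRAILER-TIME consists of $n$, two configurations $q_i,q_g$ with rational coordinates (angles in radians), and a rational number $\tau$. The question is whether $d(q_i,q_g)\le\tau$.

We reduce from PARTITION, which is NP-complete [9]. An instance is a list of positive integers $c_1,\dots,c_r$, and a *solution* is a vector $\sigma\in\{\pm1\}^r$ with $\sum\sigma_ic_i=0$.

ETH asserts that for some $\alpha>0$, 3-SAT with $m$ variables cannot be solved in time $2^{\alpha m}\mathrm{poly}(m)$. It implies that for some $\alpha_0>0$, PARTITION cannot be solved in time $2^{\alpha_0r}\mathrm{poly}(\text{input length})$. This follows from the sparsification lemma [7] and the standard reduction, which uses a number of integers linear in the number of variables and clauses.

**Parameters.** Fix an instance of PARTITION and put $N=r+2$. Let $k$ be an even perfect square with $k\ge C_0N$, where $C_0\ge4$ is an absolute constant chosen in Section 5. Set

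$$
n=k+4,\qquad K=k+1,\qquad h=k/2+1,\qquad \chi=1/\sqrt k,
$$

$$
L=(\text{bit length of the instance})+k+\lceil e^{N^2/h}\rceil .
$$

The reduction will take time polynomial in $L$. Different choices of $k$ will give the different lower bounds.

**Conventions.** A constant is *moderate* if it is at most $2^{L^C}$ for an absolute constant $C$. Throughout the paper, **the constant implied by $O(\cdot)$ is moderate**. Thus $k!$ and $c_1,\dots,c_r$ are $O(1)$, and so is $O(1)^{\mathrm{poly}(L)}$. We write $f\asymp g$ if $f,g$ are positive and each is $O$ of the other. "Small enough" means below the reciprocal of a suitable moderate constant. Vectors carry the maximum norm.

We will fix four parameters $\delta,1/\Lambda,\kappa,\eta$, in this order. Each has the form $2^{-L^C}$ for a sufficiently large absolute integer $C$. Implied constants never depend on a parameter that has not yet been fixed.

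## 3 Normal Form

**Definition 3.1.** The *model* has state $p=(s,z_0,\dots,z_k,m_1,\dots,m_5)\in\mathbb R^{n+3}$, controls $(v,\omega)\in[-1,1]^2$, and equations

$$
\dot s=v,\quad \dot z_0=\omega-\chi v,\quad \dot z_j=jz_{j-1}v\ \ (1\le j\le k),\quad \dot m_j=z_k^{\,j}v\ \ (1\le j\le5). \tag{3.1}
$$

Its minimum time is denoted by $\hat d$. The *dilation by $\eta$* multiplies $s,z_j,m_j$ by $\eta,\eta^{j+1},\eta^{jK+1}$, respectively.

Dilation maps model trajectories to model trajectories and multiplies their lengths by $\eta$. We now show that near one configuration, (2.1) has exactly the same paths as the model and nearly the same lengths.

**Base configuration.** Replace $(x,y)$ by the position of the last axle,
$$(\xi,\zeta)=(x,y)-\sum_{i=1}^n(\cos\theta_i,\sin\theta_i),$$
whose velocity is $v\gamma_n(\cos\theta_n,\sin\theta_n)$. Write (2.1) as $\dot q=vX+\omega\,\partial_{\theta_0}$. Define $q^*$ by

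$$
\xi=\zeta=\theta_k=\dots=\theta_n=0,\qquad \beta_i=\arcsin\frac1{\sqrt{k-i+1}}\quad(1\le i\le k).
$$

At $q^*$ we have $\beta_k=\pi/2$, $\cos\beta_i\ge1/\sqrt2$ for $i\ne k$, and $\gamma_i=\sqrt{(k-i)/k}$ for $i\le k$. Hence the constant control $(1,\chi)$, applied at $q^*$, turns $\theta_0,\dots,\theta_k$ at the common rate $\chi$ and leaves the last four trailers at rest. We call this motion the *pivot*.

**Coordinates.** If a function $f$ does not depend on $\theta_0,\dots,\theta_k$, then near $q^*$ it satisfies $\dot f=\dot\xi\,X'f$, where

$$
X'=\partial_\xi+\tan\theta_n\,\partial_\zeta+\sum_{i>k}\frac{\tan\beta_i}{\cos\theta_n\prod_{l>i}\cos\beta_l}\,\partial_{\theta_i}.
$$

Put $\zeta_j=(X')^j\zeta$ for $0\le j\le5$. By induction, for $j\ge1$ the function $\zeta_j$ depends only on $\theta_{n-j+1},\dots,\theta_n$. At $q^*$ it vanishes and has $\partial\zeta_j/\partial\theta_{n-j+1}=1$. Consequently $\dot\zeta_j=\zeta_{j+1}\dot\xi$ for $j\le4$.

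Let $s=\zeta_5/\chi$. Then $Xs=\gamma_{k-1}\varphi/\chi$, where $\varphi$ is a function of the six angles $\theta_{k-1},\dots,\theta_n$. Its formula is independent of $k$, and $\varphi(q^*)=1$. In particular, $Xs(q^*)=1$.

Put $X''=X/(Xs)$ and $\xi_j=(X'')^j\xi$ for $0\le j\le k$. We have

$$
\xi_1=\frac{\chi\cos\theta_n\prod_{l\ge k}\cos\beta_l}{\varphi},\qquad
X''\theta_i=\frac{\chi\tan\beta_i}{\varphi\prod_{i<l<k}\cos\beta_l}\quad(1\le i<k),
$$

and for $i\ge k$ the function $X''\theta_i$ depends only on $\theta_{k-1},\dots,\theta_n$. By induction, for $j\ge1$ the function $\xi_j$ depends only on $\theta_{k-j},\dots,\theta_n$, and

$$
|\partial\xi_j/\partial\theta_{k-j}|\ge\chi^j\quad\text{at }q^*. \tag{3.2}
$$

Consequently $\dot\xi_j=\xi_{j+1}\dot s$ for $j<k$.

Along the pivot near $q^*$, we have $\xi\equiv0$ and $\dot s\ne0$, so every $\xi_j$ vanishes identically. With $A=\partial_{\theta_0}\xi_k(q^*)$, it follows that $X\xi_k(q^*)=-\chi A$. Define $\Phi=(s,z_0,\dots,z_k,m_1,\dots,m_5)$ by

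$$
z_j=\frac{j!}{A}\,\xi_{k-j},\qquad
m_j=\frac1\chi\Big(\frac{k!}{A}\Big)^j\sum_{i=0}^j(-1)^i\frac{j!}{(j-i)!}\,\xi^{\,j-i}\zeta_{5-i}.
$$

Then $\Phi(q^*)=0$ and $\dot z_j=jz_{j-1}\dot s$ for $j\ge1$. The derivative of the sum telescopes, giving $\dot m_j=z_k^{\,j}\dot s$. Thus $\Phi(q(t))$ solves (3.1) with controls

$$
(\dot s,\ \dot z_0+\chi\dot s)=M(q)(v,\omega),
$$

where $M(q)$ is a $2\times2$ matrix and $M(q^*)$ is the identity.

**Bounds and computation.** On a complex polydisc about $q^*$ whose radius is a small absolute constant, the coefficients of $X'$ and $X''$ are holomorphic and $O(1)$. Cauchy's estimate on $k+3$ nested polydiscs shows that $\Phi$ and its first two derivatives are $O(1)$ on the polydisc of half that radius.

At $q^*$, the differential $dm_j$ is a multiple of $d\zeta_{5-j}$. Hence the Jacobian of $\Phi$ at $q^*$ is triangular after reordering. By (3.2), its diagonal entries have modulus $\asymp1$, so its inverse is $O(1)$. If $\mathcal J$ is a close enough approximation of this Jacobian and $|p|$ is small enough, then
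$$q\mapsto q-\mathcal J^{-1}(\Phi(q)-p)$$
is a contraction by a factor $1/2$ on a ball about $q^*$ of radius $\asymp1$. Its fixed point is $\Phi^{-1}(p)$.

To run this iteration, and to obtain $\mathcal J$ and $A$ by finite differences, it suffices to evaluate the $\xi_j$. The numbers $\xi_j(q)/j!$ are the Taylor coefficients of $\xi$ along the integral curve of $X''$ through $q$. The usual recurrences for Taylor coefficients of products, quotients, sines, and cosines compute them from the values $\sin\theta_i,\cos\theta_i$ in $\mathrm{poly}(k)$ arithmetic operations. All intermediate values are $O(1)$ by Cauchy's estimate, and all divisors have modulus $\asymp1$. Rounding errors are therefore amplified by a total factor $O(1)$. We have proved the following lemma.

**Lemma 3.1.** *The map $\Phi$ is a diffeomorphism between neighborhoods of $q^*$ and $0$ that contain balls of radius $\asymp1$, and both $\Phi$ and $\Phi^{-1}$ are $O(1)$-Lipschitz. For $\eta$ small enough, $\Phi$ matches the paths of (2.1) and (3.1) that have length $O(\eta)$ and start within $O(\eta)$ of the base points. It changes their lengths by a factor $1+O(\eta)$. At a rational point, $\Phi^{-1}$ can be evaluated in time polynomial in $L$, the size of the point, and the number of digits required.*

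**Rounding.** To replace endpoints by rational ones, we need the usual proof of the Chow–Rashevskii theorem with moderate constants. The controls $(0,1)$ and $(1,\chi)$ give the model fields $\partial_{z_0}$ and

$$V=\partial_s+\sum_{j=1}^k jz_{j-1}\partial_{z_j}+\sum_{j=1}^5 z_k^{\,j}\partial_{m_j}.$$

We have $[\partial_{z_{j-1}},V]=j\partial_{z_j}$ for $1\le j\le k$. At the origin, $V=\partial_s$ and $(\mathrm{ad}\,\partial_{z_k})^jV=j!\,\partial_{m_j}$. So for each coordinate vector $e$, some bracket $\mathcal V$ of the two fields, of length $l\le5K+1$, equals a positive integer multiple of $e$ at the origin.

The corresponding commutator of flows has at most $4^l$ factors, each of duration $t$. It moves $p$ to $p+t^l\mathcal V(p)+O(t^{l+1})$. The remainder bound is Cauchy's estimate, since the commutator is holomorphic and $O(1)$ for $|p|\le1$ and $|t|$ small enough. The inverse commutator gives $-\mathcal V$. Hence, for small real $a$, a motion of duration $O(|a|^{1/(5K+1)})$ moves $p$ to

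$$p+ae+O\big(|a|\,(|p|+|a|^{1/(5K+1)})\big).$$

Near the origin, correcting each coordinate once in this way at least halves the distance to a target. Repeating and summing the geometric series of durations gives the next lemma.

**Lemma 3.2.** *If $|p|$ and $|p'|$ are small enough, then $\hat d(p,p')=O(|p-p'|^{1/(5K+1)})$.*

## 4 Singular Trajectories

In this section we work in the model. We construct endpoints between which every nearly fastest trajectory is close to an out-and-back motion with $\omega\equiv1$. The data are:

- places $0<\lambda_1<\dots<\lambda_N<1$;
- weights $w_i>0$ with $\sum w_i\le1/2$;
- a polynomial $Y_0(u)$ with leading term $-\chi u^K/K$.

We assume that $1/\lambda_1$, the numbers $1/(\lambda_{i+1}-\lambda_i)$, and the coefficients of $Y_0$ are $O(1)$. Let $\mathcal B=\prod_i[-w_i,w_i]$ and $T_0=2+2\sum w_i$.

**Definition 4.1.** For $b\in\mathcal B$, the *shuttle* $\Gamma_b$ is the following motion of duration $T_0$ with $\omega\equiv1$. The coordinate $s$ goes from $1$ to $0$ with $v=-1$ and returns to $1$ with $v=1$. At each $\lambda_i$ it pauses, with $v=0$, for time $w_i+b_i$ on the first leg and $w_i-b_i$ on the second.

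**Endpoints.** Associate with a state $p$ the polynomial

$$
W_p(u)=\sum_{j=0}^k\binom kj z_j(u-s)^{k-j}-\frac\chi K(u-s)^K .
$$

For fixed $s$, this identifies $(z_0,\dots,z_k)$ with an arbitrary polynomial with leading term $-\chi u^K/K$. From the definition and (3.1),

$$
z_k=W_p(s),\qquad \frac{d}{dt}W_p(u)=\omega\,(u-s)^k. \tag{4.1}
$$

Let $\mu$ be twice the Lebesgue measure on $[0,1]$ plus a point mass $2w_i$ at each $\lambda_i$, and put

$$W^\pm(u)=Y_0(u)\pm\tfrac12\int(u-u')^k\,d\mu(u').$$

Let $p^-$ be the state with $s=1$, polynomial $W^-$, and $m=0$. For $m\in\mathbb R^5$, let $p^+(m)$ be the state with $s=1$, polynomial $W^+$, and last five coordinates $m$. Writing $a_+=\max(a,0)$, define

$$
B_i(u)=(\lambda_i-u)_+^k,\qquad D(u)=\frac{2u^K}{K}+2\sum_iw_i(u-\lambda_i)_+^k,\qquad Y_b=Y_0+\sum_ib_iB_i .
$$

Start $\Gamma_b$ at $p^-$. By (4.1), its final polynomial is $W^+$. Since $k$ is even, (4.1) also gives $z_k=Z_b^-(s)$ on the first leg and $z_k=Z_b^+(s)$ on the second, where

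$$
Z_b^\pm(u)=W^\pm(u)\mp\Big(\frac{(1-u)^K}{K}+\sum_i(w_i\mp b_i)B_i(u)\Big). \tag{4.2}
$$

On $[0,1]$ this simplifies to $Z_b^\pm=Y_b\pm D/2$. Thus $\Gamma_b$ ends at $p^+(F(b))$, where

$$
F_j(b)=\int_0^1\big[(Y_b+D/2)^j-(Y_b-D/2)^j\big]\,du\qquad(1\le j\le5). \tag{4.3}
$$

Let $\mathcal C_b$ be the plane curve traced by $(s,z_k)$ along $\Gamma_b$.

**Arbitrary competitors.** Consider any trajectory from $p^-$ to some $p^+(m)$ of duration $T\le T_0+\kappa$, with $0<\kappa\le1$. Along it $|s|\le5$. Integrating (4.1) and comparing coefficients gives

$$\int_0^T\omega f(s)\,dt=\int f\,d\mu$$

for every polynomial $f$ of degree at most $k$. Taking $f=1$ shows that $\int_0^T(1-\omega)\,dt=T-T_0$. In particular, $T\ge T_0$.

Let $s_*=s(t_*)$ be the minimum of $s$, and call $[0,t_*]$ and $[t_*,T]$ the two legs. Put $\ell=1+v$ on the first leg and $\ell=1-v$ on the second, so that $\ell\ge0$. If $f$ has degree at most $k$ and coefficients $O(1)$, then

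$$
\int_0^Tf(s)\,\ell\,dt=\int_0^Tf(s)\,dt-2\int_{s_*}^1f\,du
=2\sum_iw_if(\lambda_i)+2\int_0^{s_*}f\,du+O(\kappa). \tag{4.4}
$$

Let $Q(u)=\prod_i(u-\lambda_i)^2$, and first take $f=(u-s_*)Q$. The left side of (4.4) is nonnegative. Whatever the sign of $s_*$, it follows that the integral of $|u-s_*|Q$ over the interval between $0$ and $s_*$ is $O(\kappa)$. Between $0$ and $s_*\lambda_1/2$ we have $Q\ge(\lambda_1/2)^{2N}$ and $|u-s_*|\ge|s_*|/2$. Hence $s_*=O(\kappa^{1/2})$.

Next take $f=Q$, which gives $\int Q(s)\ell\,dt=O(\kappa^{1/2})$. The function $\operatorname{dist}(u)=\min_i|u-\lambda_i|$ satisfies $\operatorname{dist}^2=O(Q)$. By the Cauchy–Schwarz inequality,

$$
\int_0^T\operatorname{dist}(s)\,\ell\,dt=O(\kappa^{1/4}). \tag{4.5}
$$

Let $t_i^-$ and $t_i^+$ be the integrals of $\ell$ over the times of the first and second leg at which $\lambda_i$ is the place nearest to $s$, breaking ties arbitrarily. Apply (4.4) and (4.5) to the Lagrange interpolation polynomials of the places. This gives $t_i^-+t_i^+=2w_i+O(\kappa^{1/4})$. Setting $b_i=\min(t_i^--w_i,\,w_i)$, we obtain $b\in\mathcal B$ with

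$$
t_i^\pm=w_i\mp b_i+O(\kappa^{1/4}). \tag{4.6}
$$

Each leg is almost monotone. Indeed, suppose that $s$ rises across an interval $I$ during the first leg. Since $\ell\ge\max(v,0)$ there, (4.5) gives $\int_I\operatorname{dist}(u)\,du=O(\kappa^{1/4})$. This integral is at least $|I|^2/(2N+2)^2$, so $|I|=O(\kappa^{1/8})$. The same bound holds for a fall during the second leg.

For $t\le t_*$, equation (4.1) and the identity $1=\ell-v$ give

$$
z_k(t)=W^-(s(t))+\frac{(1-s(t))^K}{K}+\int_0^t\big(s(t)-s(t')\big)^k\ell(t')\,dt'+O(\kappa).
$$

By almost monotonicity and $k\ge2$, the last integral differs by $O(\kappa^{1/4})$ from
$$\int_0^{t_*}\big(s(t')-s(t)\big)_+^k\,\ell(t')\,dt'.$$
By (4.5) and (4.6), this equals $\sum_i(w_i+b_i)B_i(s(t))+O(\kappa^{1/4})$. Therefore $z_k=Z_b^-(s)+O(\kappa^{1/4})$ on the first leg. Integrating (4.1) backward from $T$ gives in the same way $z_k=Z_b^+(s)+O(\kappa^{1/4})$ on the second.

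Substituting into $m_j=\int z_k^{\,j}\dot s\,dt$ gives $m=F(b)+O(\kappa^{1/4})$. Moreover, on each leg the range of $s$ is an interval whose ends are within $O(\kappa^{1/8})$ of $0$ and $1$. This proves the following lemma.

**Lemma 4.1.** *For each $b\in\mathcal B$, the shuttle $\Gamma_b$ joins $p^-$ to $p^+(F(b))$ in time $T_0$. Conversely, suppose a model trajectory joins $p^-$ to $p^+(m)$ in time $T\le T_0+\kappa$, with $0<\kappa\le1$. Then $T\ge T_0$, and there is $b\in\mathcal B$ such that $m=F(b)+O(\kappa^{1/4})$ and the curve traced by $(s,z_k)$ is within Hausdorff distance $O(\kappa^{1/8})$ of $\mathcal C_b$.*

## 5 Encoding Partition

We now choose the data of Section 4 and a target $m^*$ so that the equation $F(b)=m^*$ expresses PARTITION. The component $F_1$ is constant. The component $F_5$ will force $b_1,\dots,b_r$ to be nearly extreme, and $F_2$ will test the resulting signs. The two extra variables $b_{r+1},b_{r+2}$ serve to satisfy the equations for $F_3$ and $F_4$.

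**Scales.** Define integers by

$$S_1=0,\qquad g_i=1+\lceil 2S_i/h\rceil,\qquad S_{i+1}=S_i+ig_i .$$

Then

$$
hg_i\ge2S_i+h. \tag{5.1}
$$

Also $S_{i+1}\le(1+2N/h)S_i+2N$, so $S_N\le2N^2e^{2N^2/h}$. Hence $S_i$ and $g_i$ are polynomially bounded in $L$ for $i\le N$. Put

$$
\rho_N=\tfrac12,\qquad \rho_i=\delta^{g_i}\rho_{i+1},\qquad \pi_i=\rho_i^h\delta^{-S_i},\qquad P(u)=u^h\prod_{l=1}^N\Big(1-\frac u{\rho_l}\Big).
$$

We have $\deg P\le k$, $\ \prod_{l<i}(\rho_i/\rho_l)=\delta^{-S_i}$, and $\pi_i/\pi_{i+1}=\delta^{(h+i)g_i}$. Extend the list $c_1,\dots,c_r$ by

$$c_{r+1}=\frac{\pi_r}{\delta\,\pi_{r+1}},\qquad c_{r+2}=\frac{\pi_r}{\pi_{r+2}}.$$

Both numbers are at most $\vartheta=\delta^{hg_r}$.

For now, let $\lambda_i\in[\rho_i,\frac32\rho_i]$ be arbitrary. Define

$$
R_i=\int_0^1\frac{2u^K}{K}B_i\,du=\frac{2\,(k!)^2}{(2K)!}\lambda_i^{2K},\qquad w_*=\delta\vartheta\rho_1^{2K+1},\qquad w_i=\frac{w_*c_i}{R_i}.
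$$

Then $R_i\asymp\rho_i^{2K}$ and $w_i=O(\delta\vartheta\rho_1)$. In particular, $\sum w_i\le1/2$ for small $\delta$. Uniformly for $0\le t\le\frac32$,

$$
D(\rho_it)=\frac2K\rho_i^K\big(t^K+O(\delta\vartheta)\big),\qquad
P(\rho_it)=(-1)^{i-1}\pi_i\big(t^{h+i-1}(1-t)+O(\delta)\big). \tag{5.2}
$$

Unmarked integrals below are over $u\in[0,1]$. With $\nu=\lambda_i/\rho_i$ and $0\le j\le3$, equation (5.2) gives

$$
\int DP^jB_i=\frac2K\rho_i^{2K}\big((-1)^{i-1}\pi_i\big)^j\big(J_j(\nu)+O(\delta)\big), \tag{5.3}
$$

where

$$
J_j(\nu)=\int_0^\nu t^{K+j(h+i-1)}(1-t)^j(\nu-t)^k\,dt.
$$

The integrands of $J_0$ and $J_2$ are nonnegative, and restricting them to $[\frac14,\frac12]$ shows that $J_0\asymp J_2\asymp1$.

In general, $J_j(\nu)$ is a factor $\asymp1$ times $\mathbb E(1-\nu U)^j$, where $U$ has the beta distribution with parameters $K+1+j(h+i-1)$ and $K$. As $C_0\to\infty$, its mean tends to $(2+j)/(4+j)$ and its variance tends to zero, uniformly over $k\ge C_0N$ and $i\le N$. For $j=1$ the expectation therefore tends to $1-\frac35\nu\ge\frac1{10}$. For $j=3$ it tends to $(1-\frac57\nu)^3$, which changes sign between $\nu=1$ and $\nu=\frac32$. We fix $C_0$ so large that

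$$
J_1\asymp1\ \text{ on }[1,\tfrac32],\qquad J_3(1)\asymp1,\qquad -J_3(\tfrac32)\asymp1. \tag{5.4}
$$

**The limiting equations.** Write $b_i=w_*a_i/R_i$, so that $\mathcal B$ becomes the box $\mathcal A=\prod_i[-c_i,c_i]$. Put $\hat B_i=B_i/R_i$ and $\Delta_a=\sum a_i\hat B_i$. Then $Y_b=Y_0+w_*\Delta_a$. Define $H:\mathcal A\to\mathbb R^4$ by

$$
H_1=\int D\Delta_a,\quad H_2=\frac{\int DP\Delta_a}{\pi_r},\quad H_3=\frac{\int DP^2\Delta_a}{\delta\,\pi_r\pi_{r+2}},\quad H_4=\int DP^2\Delta_a^2 .
$$

By (5.2),

$$
H_1(a)=\sum_{i=1}^N\big(1+O(\delta\vartheta)\big)a_i. \tag{5.5}
$$

By (5.3) and (5.4), $\big|\int DP\hat B_i\big|\asymp\pi_i$ and $\int DP^2\hat B_i\asymp\pi_i^2$. On the faces $a_{r+1}=\pm c_{r+1}$, the term of $H_2$ with index $r+1$ therefore has modulus $\asymp1/\delta$, while all other terms are $O(1)$. The same holds for $H_3$ and the index $r+2$. Thus, for small $\delta$:

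> $(\ast)$ $H_2\ge1$ on one of the faces $a_{r+1}=\pm c_{r+1}$, and $H_2\le-1$ on the other. The same is true of $H_3$ on the faces $a_{r+2}=\pm c_{r+2}$.

The matrix of the quadratic form $H_4$ is $G_{il}=\int DP^2\hat B_i\hat B_l$. Since $k-2K=-2h$, we have $\hat B_l=O(\rho_l^{-2h})$, and hence $G_{il}=O(\pi_i^2\rho_l^{-2h})$. For $i=l$, integration over $[\rho_i/4,\rho_i/2]$ gives a matching lower bound. Using (5.1), we obtain

$$
\begin{aligned}
G_{ii}&\asymp\delta^{-2S_i},\\
G_{il}&=O(\delta^{2hg_i-2S_i})=O(\delta^h)&&(i<l),\\
c_l^2G_{ll}&=O(\delta^{2hg_r-2S_r-2})=O(\delta^h)&&(l>r).
\end{aligned}
$$

Consequently, on $\mathcal A$,

$$
H_4(a)=\sum_{i\le r}G_{ii}a_i^2+O(\delta^h). \tag{5.6}
$$

Put $E=\sum_{i\le r}G_{ii}c_i^2$ and $H^*=(0,0,0,E-\delta)$. Let $\tilde H:\mathcal A\to\mathbb R^4$ be any continuous map with $\tilde H_1=H_1$ and $|\tilde H-H|\le\delta^h$.

Suppose first that $|\tilde H(a)-H^*|\le\delta$. By (5.6), $\sum_{i\le r}G_{ii}(c_i^2-a_i^2)=O(\delta)$. All terms are nonnegative and $1/G_{ii}=O(1)$, so $|a_i|=c_i-O(\delta)$ for $i\le r$. By (5.5), the integer $\sum_{i\le r}\operatorname{sgn}(a_i)c_i$ is $O(\delta)$. It is therefore zero.

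Conversely, let $\sigma$ be a solution. Take as free variables
$$(t,a_{r+1},a_{r+2})\in[0,1-3\vartheta]\times[-c_{r+1},c_{r+1}]\times[-c_{r+2},c_{r+2}].$$
Put $a_i=t\sigma_ic_i$ for $2\le i\le r$, and determine $a_1$ from $H_1(a)=0$. By (5.5), $|a_1-t\sigma_1c_1|\le3\vartheta$, so $a\in\mathcal A$. At $t=0$, equation (5.6) gives $\tilde H_4=O(\delta^h)<E-\delta$. At $t=1-3\vartheta$, equations (5.6) and (5.1) give

$$\tilde H_4=E+O(\vartheta\delta^{-2S_r})+O(\delta^h)=E+O(\delta^h)>E-\delta .$$

The Poincaré–Miranda theorem [11] states that a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $j$, its $j$th component is positive on one face orthogonal to the $j$th axis and negative on the other. The two inequalities above and $(\ast)$ verify this hypothesis for $(\tilde H_4-E+\delta,\tilde H_2,\tilde H_3)$. We obtain a point with $\tilde H(a)=H^*$. At that point $|a_i|=c_i-O(\delta)$ for $i\le r$ by the first part, and so $a_i$ has sign $\sigma_i$.

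We now fix $\delta$ small enough for all of the above, and so that the error in (5.3) is less than half of each quantity in (5.4).

**Lemma 5.1.** *Let $\lambda_i\in[\rho_i,\frac32\rho_i]$, and let $\tilde H$ be continuous on $\mathcal A$ with $\tilde H_1=H_1$ and $|\tilde H-H|\le\delta^h$. If $|\tilde H(a)-H^*|\le\delta$, then some solution $\sigma$ satisfies $\sigma_ia_i\ge c_i/2$ for all $i\le r$. For every solution $\sigma$, some $a\in\mathcal A$ satisfies these inequalities and $\tilde H(a)=H^*$.*

**The exact equations.** Take $Y_0=\Lambda P-\chi u^K/K$. Expanding (4.3) gives

$$
F_1=\int D,\qquad F_2=\int2DY_b,\qquad F_3=\int\big(3DY_b^2+\tfrac14D^3\big),
$$

$$
F_4=\int\big(4DY_b^3+D^3Y_b\big),\qquad F_5=\int\big(5DY_b^4+\tfrac52D^3Y_b^2+\tfrac1{16}D^5\big).
$$

Put $\psi_i=\int(20DY_0^3+5D^3Y_0)B_i$. Uniformly in $b$ and in the choice of places,

$$
\begin{aligned}
F_2(b)-F_2(0)&=2w_*\,H_1(a),\\
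F_3(b)-F_3(0)&=6w_*\Lambda\pi_r\,H_2(a)+O(1),\\
F_4(b)-F_4(0)&=12w_*\Lambda^2\delta\pi_r\pi_{r+2}\,H_3(a)+O(\Lambda),\\
F_5(b)-F_5(0)&=30w_*^2\Lambda^2\,H_4(a)+\sum_ib_i\psi_i+O(\Lambda).
\end{aligned} \tag{5.7}
$$

The term $\sum b_i\psi_i$ could have order $\Lambda^3$. We make it negligible by choosing the places in the order $\lambda_1,\lambda_2,\dots,\lambda_N$.

On the support of $B_i$ in $[0,1]$, the function $D$ involves only places and weights of index less than $i$. So once the earlier places are chosen, $\psi_i$ is a function of $\lambda_i$ alone, and later choices do not alter it. It is $O(\Lambda^3)$-Lipschitz and satisfies

$$\psi_i=20\Lambda^3\int DP^3B_i+O(\Lambda^2).$$

By (5.3) and (5.4), for large $\Lambda$ it has opposite signs at $\lambda_i=\rho_i$ and $\lambda_i=\frac32\rho_i$. Polynomially many bisection steps therefore find a dyadic $\lambda_i$ with $|\psi_i|\le1$.

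With these places, let $\tilde H_j(a)$ be the left side of the $j$th line of (5.7) divided by the coefficient of $H_j$ in that line. Then $\tilde H_1=H_1$ and $\tilde H=H+O(1/\Lambda)$. We fix $\Lambda$ so large that Lemma 5.1 applies. Set

$$m_j^*=F_j(0)\quad(1\le j\le4),\qquad m_5^*=F_5(0)+30w_*^2\Lambda^2(E-\delta).$$

Then $F(b)=m^*$ is equivalent to $\tilde H(a)=H^*$, and $|\tilde H(a)-H^*|=O(|F(b)-m^*|)$.

Each $\lambda_i$ has polynomially many bits, and so does $w_i$, which is given by an explicit formula in $\lambda_i$. The quantities $\psi_i$, $G_{ii}$, and $F_j(0)$ are integrals of piecewise polynomials with rational data of polynomial size. They can be computed exactly in polynomial time. We arrive at the following lemma.

**Lemma 5.2.** *In time polynomial in $L$, one can compute rational data $\lambda_i,w_i,Y_0$ satisfying the assumptions of Section 4, and a rational target $m^*=O(1)$, with the following properties. Write $\mathcal B_\sigma=\{b\in\mathcal B:\sigma_ib_i\ge w_i/2\text{ for all }i\le r\}$.*

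1. *For every solution $\sigma$, some $b\in\mathcal B_\sigma$ has $F(b)=m^*$.*
2. *There is $\kappa_0\asymp1$ such that every $b\in\mathcal B$ with $|F(b)-m^*|\le\kappa_0$ lies in $\mathcal B_\sigma$ for some solution $\sigma$.*

## 6 Lower Bounds

**Hardness.** Take the data of Lemma 5.2 and let $p^+=p^+(m^*)$. Fix $\kappa$ so small that the error $O(\kappa^{1/4})$ in Lemma 4.1 is at most $\kappa_0$. By those two lemmas,

$$
\hat d(p^-,p^+)=T_0\ \text{ if there is a solution},\qquad \hat d(p^-,p^+)\ge T_0+\kappa\ \text{ otherwise}.
$$

Dilate $p^-$ and $p^+$ by $\eta$. The resulting points have norm $O(\eta)$. Let $q^-$ and $q^+$ be their images under $\Phi^{-1}$. By Lemma 3.1, we can fix $\eta$ so small that

$$
d(q^-,q^+)\le\eta\big(T_0+\tfrac18\kappa\big)\ \text{ if there is a solution},\qquad d(q^-,q^+)\ge\eta\big(T_0+\tfrac78\kappa\big)\ \text{ otherwise}.
$$

By Lemmas 3.1 and 3.2, computing polynomially many digits of $q^-$ and $q^+$ gives rational configurations $q_i,q_g$ with $d(q_i,q^-)+d(q^+,q_g)\le\eta\kappa/8$. Put $\tau=\eta(T_0+\kappa/2)$. Then

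$$
d(q_i,q_g)\le\tau-\tfrac14\eta\kappa\ \text{ if there is a solution},\qquad d(q_i,q_g)\ge\tau+\tfrac14\eta\kappa\ \text{ otherwise}. \tag{6.1}
$$

The whole construction takes time polynomial in $L$, and polynomially many binary places of $d(q_i,q_g)$ distinguish the two cases.

If $k$ is the least even square with $k\ge C_0N^2$, then $L$ is polynomial in the size of the PARTITION instance. This proves NP-hardness.

For the bound under ETH, take any constant $C_1\ge C_0$ and let $k$ be the least even square with $k\ge C_1N$. Then $n\le4C_1N+4$, and $L$ is at most $e^{2N/C_1}$ times a polynomial in the size of the instance. An algorithm for TRAILER-TIME with running time $2^{o(n)}\mathrm{poly}(\text{input length})$ would solve PARTITION in time

$$2^{o(N)}\,e^{C_2N/C_1}\,\mathrm{poly}(\text{input length}),$$

where $C_2$ does not depend on $C_1$. For large $C_1$ this contradicts ETH. We have proved our main result.

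**Theorem 6.1.** *For system (2.1) with the number $n$ of trailers as part of the input, TRAILER-TIME is NP-hard. Under ETH, it has no algorithm with running time $2^{o(n)}\mathrm{poly}(\text{input length})$. Both statements also hold for computing $d(q_i,q_g)$ to a prescribed number of binary places, given in unary.*

The theorem also holds when the towing vehicle is a Reeds–Shepp car, which has $|v|=1$ and cannot turn in place. Every admissible $v$ is a weak-$*$ limit of functions with values $\pm1$, and the corresponding endpoints converge. The fields $X\pm\partial_{\theta_0}$ are bracket generating [10], so by the Chow–Rashevskii theorem the remaining endpoint error can be removed in time tending to zero. The infimum of the durations is therefore still $d$, and the gap (6.1) applies.

**Local optima.** Describe a trajectory by its duration $T$ and the map $t\mapsto q(Tt)$ on $[0,1]$, with the uniform metric on such maps. Call it *locally optimal* if no trajectory with the same endpoints and a sufficiently close map is faster.

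Take $r$ even, $c_1=\dots=c_r=1$, and $k$ the least even square with $k\ge C_0N$. There are $\binom r{r/2}\ge2^{\alpha n}$ solutions, for an absolute constant $\alpha>0$.

The curve $\mathcal C_b$ depends continuously on $b$. It also determines $b$, because its lower graph is $Y_b-D/2$ and the $B_i$ are linearly independent. The sets $\mathcal B_\sigma$ are compact and disjoint. Hence there is a positive lower bound on the Hausdorff distance between curves from different families $\{\mathcal C_b:b\in\mathcal B_\sigma\}$. Decrease $\kappa$ until the Hausdorff error in Lemma 4.1 is less than a third of this bound. Then choose $\eta$, $q^\pm$, and $\tau$ as before. No rounding is needed here.

Let $\mathcal T$ be the set of trajectories of (2.1) from $q^-$ to $q^+$ with duration at most $\tau$. It is compact, by the Arzelà–Ascoli theorem and the convexity of the control set. Applying $\Phi$, undoing the dilation, and parametrizing by length turns each member of $\mathcal T$ into a model trajectory from $p^-$ to $p^+$ of duration at most $T_0+\kappa$.

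By Lemmas 4.1 and 5.2, the curve $(s,z_k)$ of this model trajectory is close to the family of exactly one solution $\sigma$. That curve depends continuously on the original trajectory. So $\mathcal T$ splits into compact classes $\mathcal T_\sigma$ at positive distance from one another. Every class is nonempty, since it contains the image of a shuttle supplied by Lemma 5.2. A fastest member of each class is locally optimal.

Finally, $d(q^-,q^+)=\eta T_0(1+O(\eta))$. Thus $\tau/d(q^-,q^+)$ can be made arbitrarily close to $1$ by decreasing $\kappa$ and then $\eta$. This gives the following theorem.

**Theorem 6.2.** *There is $\alpha>0$ with the following property for infinitely many $n$. For every $\varepsilon>0$, there are configurations $q^-,q^+$ of the $n$-trailer system and a time $\tau\le(1+\varepsilon)\,d(q^-,q^+)$ such that the trajectories joining them within time $\tau$ split into at least $2^{\alpha n}$ nonempty compact classes at positive mutual distance. Each class contains a locally optimal trajectory.*

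## 7 Conclusion and Future Work

We showed that accurate time-optimal steering of a long train of identical trailers is hard even in the empty plane. Unless $\mathrm P=\mathrm{NP}$, no extension of the analysis in [3] to $n$ trailers yields the minimum time at a cost polynomial in $n$ and the number of digits. The exponentially many local optima of Theorem 6.2 arise from singular motions that differ only in where they pause.

Two restrictions of our construction lead to open questions. The gap in (6.1) is exponentially small, and we do not know whether the minimum time can be approximated within a fixed factor in polynomial time. Also, all relevant trajectories stay near $q^*$, so the hardness persists under any fixed hitch limit larger than $\pi/2$, but the construction needs one hitch near a right angle. The complexity under a hitch limit smaller than $\pi/2$ remains open.
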